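\documentclass[11pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\desc}{\operatorname{desc}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\tc}{\text{:}}

\title[Split probabilities and the species tree root]{Split probabilities identify every rooted binary species tree topology on five or more taxa}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under the multispecies coalescent model, the probabilities of gene tree splits are known to determine the rooted species tree topology for generic edge lengths, with a possible exception on six taxa. We remove both restrictions. For every binary species tree on at least five taxa, and all positive edge lengths, the rooted topology is determined by the signs of explicit linear forms in the split probabilities. This holds even though all the clade-induced invariants of a false clade can vanish at special edge lengths. We then show that split probabilities also determine every internal edge length, outside an explicit set of parameters of measure zero.
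\end{abstract}

\maketitle

\section{Introduction}

Genes sampled from one set of species often have different genealogies. When the cause is incomplete lineage sorting, the \emph{multispecies coalescent model} gives the distribution of gene trees in terms of a rooted species tree and its edge lengths. Many fast inference methods keep only a topological summary of each gene tree, so it matters which features of the species tree survive in a given summary.

The full distribution of unrooted gene tree topologies determines the rooted species tree and its internal edge lengths when there are at least five taxa, but does not determine the root when there are four \cite{adrUnrooted}. The proof passes to five-taxon subtrees, which also underlie the rooting methods Quintet Rooting and QR-STAR \cite{QR,QRSTAR} and recent work on networks \cite{quintets}. A much coarser summary records only how often each \emph{split}, or bipartition of the taxa, appears on a gene tree. This is all that is used by $\text{NJ}_{st}$ and ASTRID \cite{LiuYu,ASTRID}, and it determines the unrooted species tree topology \cite{Kreidl,adrUSTAR}. For splits, however, passing to small subtrees is no longer possible by marginalization. Adding the probabilities of the splits that display a quartet gives an expected path length, which depends on all the other taxa, and not the probability of the quartet. The same obstacle was noted for clades in \cite{adrClades}.

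The strongest result we know of on what split probabilities determine is due to Allman, Degnan and Rhodes \cite[Theorem 5.10]{adrSplits}. They proved that linear equalities and inequalities identify the rooted topology of a binary species tree on five or more taxa, subject to two restrictions. The edge lengths must avoid an unspecified set of measure zero, and the six-taxon trees with three 2-clades are left undecided. Identifiability of edge lengths is not addressed there.

\medskip

In this work we show that neither restriction is needed. For \emph{every} binary species tree on five or more taxa, and \emph{all} positive edge lengths, linear tests on split probabilities identify the rooted topology (Theorem \ref{thm:root}). Once the unrooted topology on $n$ taxa is known, $O(n)$ tests suffice. This gives a polynomial-time estimator from split frequencies that is consistent on the whole parameter space. We also show that the edge lengths are identifiable whenever certain pairs of generating functions have no common nonzero root, a condition that holds generically (Theorem \ref{thm:lengths}).

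The main difficulty is that an invariant associated to a false clade can change sign as the edge lengths vary, and so can vanish by accident. We therefore compare two invariants. After rescaling, they are averages of one strictly increasing function under two stochastically ordered distributions, so they cannot vanish together.

\medskip

Section \ref{sec:notation} fixes notation, and Section \ref{sec:basic} expresses sums of split probabilities as path lengths on gene trees. The comparison of invariants is made in Section \ref{sec:inv}, which also gives an inequality for roots with few taxa on one side. Section \ref{sec:root} combines these with a six-taxon inequality to locate the root, and Section \ref{sec:lengths} treats edge lengths. Two calculations are placed in Appendix \ref{app:proofs}. Throughout, we use the technique of conditioning on the lineages present in a population and appealing to their exchangeability, which we take from \cite{adrClades,adrSplits}. The invariants we compare are sums of those constructed in \cite{adrSplits}.

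\section{Notation}\label{sec:notation}

Let $\cX$ be a set of $n$ taxa. A \emph{species tree} $\sigma=(\psi,\lambda)$ consists of a rooted binary tree $\psi$ with leaf set $\cX$ and a length $\lambda_e\in(0,\infty)$ for each internal edge $e$. The set $\desc(v)$ of taxa below a node $v$ is a \emph{clade}, and $n_v=|\desc(v)|$. We write $\psi^-$ for the unrooted topology, and regard the root as lying on one of its edges.

Deleting an internal node $v$ of $\psi^-$ leaves three \emph{branches at $v$}. Each includes the edge that joined it to $v$, and we name a branch by its set of taxa. The complement of a branch $\cP$ is a clade exactly when the root lies in $\cP$.

In the multispecies coalescent, one lineage starts at each leaf and moves toward the root. Each pair of lineages in the same edge coalesces at rate 1, and there is an edge of infinite length above the root. The \emph{gene tree} is the resulting unrooted binary topological tree, whose leaves we also label by $\cX$. The event that it displays the split $\cA\,|\,\cX\smallsetminus\cA$ is denoted $Sp(\cA)$. Small sets and unions are written by juxtaposition.

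The lineages \emph{at} a node are those entering the edge above it. Given any point on the species tree, the \emph{reduced tree} there is obtained from the gene tree by collapsing to a single leaf the subtree already formed by each lineage at that point. We use two standard properties of the coalescent \cite{Kingman}.

\smallskip
\noindent\emph{Exchangeability.} Given the history below a point, the reduced tree is generated by restarting the process from the lineages there, so its distribution is unchanged by permuting them. By the strong Markov property, this also holds if we follow a path toward the root and \emph{stop} just after the first coalescence of a specified kind.

\smallskip
\noindent\emph{Sampling consistency.} Deleting a leaf from the gene tree, and suppressing its neighbor, gives the gene tree of the model without that lineage.

\smallskip
Finally, for a non-root internal node $v$, let $\sigma_v[k]$ be the model obtained by replacing everything below $v$ with $k$ \emph{new leaves} attached directly to $v$. In this model exactly $k$ lineages enter the edge above $v$.

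\section{Basic observations}\label{sec:basic}

For disjoint nonempty sets $\cA,\cB\subset\cX$, let
$$s(\cA|\cB)=\sum_{\cA\subseteq\cS\subseteq\cX\smallsetminus\cB}\PP(Sp(\cS)).$$
This linear form in the split probabilities is the expected number of gene tree edges that separate $\cA$ from $\cB$. The following is a form of the known identifiability of $\psi^-$; see \cite{adrUSTAR} and \cite[Theorem 4.1]{adrSplits}. We include a proof since we need the inequality to be strict.

\begin{lemma}\label{lem:unrooted}
If $\psi^-$ displays the quartet $ab|cd$, then
$$s(ab|cd)>s(ac|bd)=s(ad|bc).$$
\end{lemma}

\begin{proof}
Let $u$ be the lowest node of $\psi$ ancestral to at least three of the four taxa. With positive probability two of their lineages coalesce below $u$. These must be the lineages of $a,b$ or of $c,d$, and the gene tree then displays $ab|cd$. Otherwise at least three of the four lie on distinct exchangeable lineages at $u$, and the three edge counts have the same conditional expectation.
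\end{proof}

Fix a triple $\cT=\{a_1,a_2,a_3\}$ of leaves. On a gene tree it spans a \emph{tripod}, made of three \emph{legs} that meet at a center. For any leaf $x$, let $C(x)$ be the part of the path from the center to $x$ that lies in the tripod, and let $\ell(x)=|C(x)|$ be its number of edges. Thus $C(a_i)$ is a leg, and we write
$$\bar\ell=\tfrac13\big(\ell(a_1)+\ell(a_2)+\ell(a_3)\big).$$
For $x\notin\cT$, the path $C(x)$ is the central path of the quartet on $\cT\cup\{x\}$. For $b,c\notin\cT$ we therefore obtain a linear form in split probabilities,
\begin{equation}\label{eq:Delta}
\Delta(\cT;c,b)=\EE[\ell(c)-\ell(b)]
=\sum_{i=1}^3\Big(s(a_ic\,|\,\cT\smallsetminus a_i)-s(a_ib\,|\,\cT\smallsetminus a_i)\Big).
\end{equation}

We say a leaf $z$ \emph{hangs on} a path not containing it if the neighbor of $z$ is an interior node of that path. In the next two lemmas, probabilities and expectations are conditional on the history up to the stopping point.

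\begin{lemma}\label{lem:half}
Stop the process at a point ancestral to all of $\cT$, and suppose $\cT$ lies on exactly two lineages there. Let $\Pi$ be the path joining these two in the reduced tree, and let $x$ be a leaf lying on neither.
\begin{enumerate}
\item The leg containing $C(x)$, and the part of $C(x)$ outside $\Pi$, are determined by the history and do not depend on $x$.
\item $\EE|C(x)\cap\Pi|=\frac12\EE|\Pi|$.
\item If a leaf $z\notin\cT\cup\{x\}$ has reached the point without coalescing, then
$\PP(z\text{ hangs on }C(x))=\frac12\PP(z\text{ hangs on }\Pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Say $a_1$ and $a_2$ share a lineage. The center is the node where they coalesced. The path $C(x)$ runs from there to one end of $\Pi$, and then along $\Pi$ to the node where the path to $x$ departs. This gives (1). That node cuts $\Pi$ into two parts, and exchanging the two lineages exchanges the parts, which gives (2). As the gene tree is binary, if $z$ hangs on $\Pi$ then it hangs on exactly one of the two parts. It cannot hang on the portion of $C(x)$ already formed, and (3) follows.
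\end{proof}

\begin{lemma}\label{lem:first}
Suppose $a_1,a_2,a_3$ start at the same point of the species tree, and let $x$ be another leaf. Stop at the first coalescence joining two of the lineages of $a_1,a_2,a_3,x$. If it involves $x$, then $\EE\,\ell(x)<\EE\,\bar\ell$. If not, then
$$\EE\,\ell(x)=\tfrac12\EE|\Pi|\qquad\text{and}\qquad 3\bar\ell\ge|\Pi|+2,$$
with $\Pi$ as in Lemma \ref{lem:half}.
\end{lemma}

\begin{proof}
If $x$ joins $a_i$, then $C(x)$ is leg $i$ of the tripod in the reduced tree. The three reduced legs are exchangeable, and their total length is less than $3\bar\ell$. If two of the $a_i$ join, then their coalescence is the center, so $C(x)\subset\Pi$ and Lemma \ref{lem:half} applies. One leg contains $\Pi$, and each of the others has at least one edge.
\end{proof}

\section{Linear invariants and inequalities for all edge lengths}\label{sec:inv}

Let $\cX=\cA\sqcup\cP$. For $b,c\in\cA$ and $\emptyset\ne\cC\subsetneq\cP$, set
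$$I_\cC(c,b)=s(\cC c\,|\,\cP\smallsetminus\cC)-s(\cC b\,|\,\cP\smallsetminus\cC).$$
These are the \emph{clade-induced invariants} for $\cA$ of \cite[Theorem 4.4]{adrSplits}. They vanish if $\cA$ is a clade, since at its most recent common ancestor $b$ and $c$ lie on the same lineage or on exchangeable ones. For a triple $\cT\subseteq\cP$, equation \eqref{eq:Delta} gives
\begin{equation}\label{eq:sum}
\Delta(\cT;c,b)=\sum_{\cC\subset\cP,\ |\cC\cap\cT|=1}I_\cC(c,b),
\end{equation}
so $\Delta(\cT;c,b)=0$ whenever $\cA$ is a clade. We now study this form when $\cA$ is not a clade.

\subsection{Two invariants that cannot vanish together}

Let $v$ be a node of $\psi^-$ with branches $\cP,\cS,\cQ$, and suppose that
\begin{equation}\label{eq:setting}
\text{the root lies in }\cQ,\qquad \cT\subseteq\cP,\qquad c\in\cS,\qquad b\in\cQ.
\end{equation}
Then $\cP$ and $\cS$ are the clades of the two children of $v$. Let $N$ be the number of lineages at $v$, and let $E_\cT$ be the event that $\cT$ lies on three distinct lineages there. For $k\ge4$, let $\tau_k$ be the value of $\EE[\ell(c)-\ell(b)]$ in the model $\sigma_v[k]$, with four of the new leaves playing the roles of $a_1,a_2,a_3,c$. The sequence $\tau_k$ does not depend on $\cT$.

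\begin{lemma}\label{lem:mixture}
Under \eqref{eq:setting},
$$\Delta(\cT;c,b)=\PP(E_\cT)\,\EE[\tau_N\mid E_\cT],$$
and the three summands in \eqref{eq:Delta} are equal.
\end{lemma}

\begin{proof}
Condition on the history below $v$. Neither $b$ nor $c$ shares a lineage with a member of $\cT$. If $\cT$ lies on one lineage, then $C(b)=C(c)$. If it lies on two, Lemma \ref{lem:half} shows that $C(b)$ and $C(c)$ lie in the same fixed leg and have the same expected length. In both cases each summand contributes zero. On $E_\cT$, both paths lie in the reduced tree, which is distributed as the gene tree of $\sigma_v[N]$. By exchangeability each summand then contributes $\tau_N/3$.
\end{proof}

The numbers $\tau_k$ can have either sign, but their increments cannot.

\begin{lemma}\label{lem:monotone}
Under \eqref{eq:setting}, $0<\tau_{k+1}-\tau_k\le1$ for every $k\ge4$.
\end{lemma}

\begin{proof}
Work in $\sigma_v[k+1]$, and let $z$ be a fifth new leaf. Let $H(x)$ be the indicator that $z$ hangs on $C(x)$, and put $\bar H=\frac13\sum_iH(a_i)$. Deleting $z$ lowers $\ell(x)$ by $H(x)$, so sampling consistency gives
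$$\tau_{k+1}-\tau_k=\EE[H(c)-H(b)].$$
The upper bound follows. Let $u$ be the most recent common ancestor of $v$ and $b$ on $\psi$.

\smallskip
\noindent\emph{Step 1.} Suppose that at some point between $v$ and $u$ the leaf $z$ has not coalesced, and the $a_i$ lie on distinct lineages. We claim that, given this history,
\begin{equation}\label{eq:step1}
\EE[\bar H-H(b)]>0.
\end{equation}
Continue toward the root, and stop at the first coalescence that involves $z$ or joins two of the lineages of $a_1,a_2,a_3,b$. There are four possibilities.
\begin{enumerate}
\item[(i)] \emph{$z$ joins the lineage of some $a_i$.} Then $z$ hangs on leg $i$, between $a_i$ and the node where the path to $b$ departs from the tripod. So $\bar H=\frac13$ and $H(b)=0$.
\item[(ii)] \emph{$z$ joins any other lineage.} Then its neighbor is not on the tripod, so $\bar H=H(b)=0$.
\item[(iii)] \emph{The lineages of $b$ and some $a_i$ join.} Then $H(b)=H(a_i)$. The three lineages of $\cT$ are exchangeable, so $\bar H-H(b)$ has conditional expectation $0$.
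\item[(iv)] \emph{The lineages of two of the $a_i$ join.} Then $3\bar H$ is the indicator that $z$ hangs on $\Pi$. By Lemma \ref{lem:half}(3), $\bar H-H(b)$ has conditional expectation $(\frac13-\frac12)\PP(z\text{ hangs on }\Pi)\ge-\frac16$.
\end{enumerate}
Until we stop, the lineages of $z,a_1,a_2,a_3$ are distinct and are always in the same population. Events (i) and (iv) thus each occur at the constant rate 3, and so have the same probability $p>0$. The expectation in \eqref{eq:step1} is at least $p(\frac13-\frac16)>0$.

\smallskip
\noindent\emph{Step 2.} Now start from $v$. Stop at the first coalescence that involves $z$ or joins two of the lineages of $a_1,a_2,a_3,c$, or at $u$ if no such coalescence occurs below it.

If we reach $u$, then the lineages of $b$ and $c$ are exchangeable, so $H(c)-H(b)$ has conditional expectation $0$. If the coalescence involves $z$, then $z$ joins a lineage carrying at most one of $a_1,a_2,a_3,b,c$. Its neighbor is then on neither central path, so $H(b)=H(c)=0$. If two of the $a_i$ join, the conditional expectation is $0$ by Lemma \ref{lem:half}(3).

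In the remaining case, which has positive probability, $c$ joins some $a_i$. Then $H(c)=H(a_i)$, which by exchangeability has the same conditional expectation as $\bar H$. The conditional expectation of $H(c)-H(b)$ is now positive by \eqref{eq:step1}.
\end{proof}

We next compare the distributions of $N$ that arise from two triples.

\begin{lemma}\label{lem:order}
Suppose $\psi$ induces the rooted tree $(((a_1,a_2),a_3),a_4)$ on four taxa below $v$. Let $\cT=\{a_1,a_2,a_3\}$ and $\cT'=\{a_1,a_2,a_4\}$. Then for every strictly increasing function $f$,
$$\EE[f(N)\mid E_\cT]>\EE[f(N)\mid E_{\cT'}].$$
\end{lemma}

\begin{proof}
For an internal edge $e$ below $v$, let $n_e$, $r_e$ and $r'_e$ be the numbers of its descendants in $\cX$, $\cT$ and $\cT'$. If $r'_e\ge2$ then $a_1,a_2$ are below $e$, and if $r'_e=3$ then so is $a_3$. Hence $\binom{r_e}2\ge\binom{r'_e}2$ for all $e$. The inequality is strict on the edge above the most recent common ancestor of $\cT$.

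As long as no two members of $\cT$ share a lineage, coalescences between their lineages occur in $e$ at total rate $\binom{r_e}2$, whatever else has happened. Conditioning on $E_\cT$ therefore deletes these transitions and leaves all other rates unchanged. Given $E_\cT$, the number of lineages in $e$ is thus a pure death process, moving from $k$ to $k-1$ at rate
$$\binom k2-\binom{r_e}2.$$
The same holds given $E_{\cT'}$, with $r'_e$ in place of $r_e$, and the rates are then at least as large.

Couple the two processes from the leaves upward. Within an edge, run them independently while their counts differ. While the counts agree, let each death in the first process also be a death in the second. The first count is then never smaller than the second, and this order is preserved when counts are added at a node. So we obtain $N\ge N'$, where $N$ and $N'$ have the two conditional distributions. These distributions differ, since
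$$\PP(N=n_v\mid E_\cT)=\exp\Big(-\sum_e\Big[\binom{n_e}2-\binom{r_e}2\Big]\lambda_e\Big)$$
strictly exceeds its analog for $\cT'$. Thus $N>N'$ with positive probability, and the claim follows.
\end{proof}

A rooted binary tree with five or more leaves has a leaf with at least three ancestors, and hence contains four leaves arranged as in Lemma \ref{lem:order}. The choices in the next statement can therefore always be made, and they depend only on $\psi^-$.

\begin{thm}\label{thm:clade}
Let $\cP$ be a branch at a node $v$ of $\psi^-$, with $|\cP|\ge5$. Choose $b$ and $c$ from the other two branches, one from each. Regarding $\cP$ as rooted at its edge to $v$, choose four of its taxa that induce $(((a_1,a_2),a_3),a_4)$. Then, for all positive edge lengths, $\cX\smallsetminus\cP$ is a clade on $\sigma$ if and only if
$$\Delta(a_1a_2a_3;c,b)=\Delta(a_1a_2a_4;c,b)=0.$$
\end{thm}

\begin{proof}
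If $\cX\smallsetminus\cP$ is a clade, both forms vanish by \eqref{eq:sum}. If not, the root is in one of the other two branches. Exchanging $b$ and $c$ only changes signs, so we may assume \eqref{eq:setting}. Lemmas \ref{lem:mixture}, \ref{lem:monotone} and \ref{lem:order} give
$$\frac{\Delta(\cT;c,b)}{\PP(E_\cT)}=\EE[\tau_N\mid E_\cT]>\EE[\tau_N\mid E_{\cT'}]=\frac{\Delta(\cT';c,b)}{\PP(E_{\cT'})},$$
so the two forms are not both zero.
\end{proof}

For generic edge lengths, the clade-induced invariants detect every clade that omits at least three taxa \cite[Corollary 5.4]{adrSplits}. That statement does not extend to all edge lengths, and the bound 5 in Theorem \ref{thm:clade} cannot be lowered even if all these invariants are used. The following is proved in Appendix \ref{app:proofs}.

\begin{prop}\label{prop:sharp}
For $p=3$ and for $p=4$ there is a species tree with a split $\cA|\cP$, $|\cP|=p$, such that $\cA$ is not a clade, yet every clade-induced invariant for $\cA$ vanishes.
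\end{prop}

\subsection{An inequality near the root}

When one side of the root is small, a single form has a definite sign.

\begin{prop}\label{prop:sign}
Assume \eqref{eq:setting}. If the root lies on the edge joining $v$ to $\cQ$, and $|\cQ|\le4$, then $\Delta(\cT;c,b)>0$.
\end{prop}

\begin{proof}
By Lemmas \ref{lem:mixture} and \ref{lem:monotone} it suffices to show $\tau_4>0$. In $\sigma_v[4]$, stop at the first coalescence in the edge above $v$. If there is none, or if it joins two of the $a_i$, then $\ell(c)-\ell(b)$ has conditional expectation $0$, by exchangeability at the root or by Lemma \ref{lem:half}. Otherwise $c$ joins some $a_i$, and $C(c)$ is a leg of the reduced tripod. The conditional expectation is then $\EE[\bar\ell-\ell(b)]$, computed in $\sigma_v[3]$ with a shortened edge above $v$. We show this is positive.

Apply Lemma \ref{lem:first} with $x=b$. In its first case $\bar\ell-\ell(b)$ has positive conditional expectation. In its second case the conditional expectation is at least
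$$\tfrac13\big(\EE|\Pi|+2\big)-\tfrac12\EE|\Pi|=\tfrac16\big(4-\EE|\Pi|\big).$$
If the two lineages joined by $\Pi$ coalesce below the root, then $|\Pi|=2$. If not, they are two among $K\le2+|\cQ|\le6$ exchangeable lineages in the root population, so their expected distance is the expected mean distance between leaves of a binary tree with $K$ leaves. An edge with $i$ leaves on one side lies on $i(K-i)$ paths between leaves. Summing over edges, the mean distance is $2$, $\frac83$ and $\frac{16}5$ for $K=3,4,5$. For $K=6$ it is at most $(30+8+8+9)/15=\frac{11}3$. Thus $\EE|\Pi|<4$.
\end{proof}

\section{Identifiability of the rooted species tree topology}\label{sec:root}

The forms $\Delta$ need three taxa in one branch, so they say nothing at a node whose branches all have at most two taxa. For $n\ge5$ there are two such situations. The one with five taxa is settled by the following known result.

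\begin{prop}[{\cite[Proposition 5.6]{adrSplits}}]\label{prop:five}
For all positive edge lengths, the form
\begin{multline*}
\PP(Sp(ab))+\PP(Sp(ac))+\PP(Sp(bc))\\
-\PP(Sp(de))-\PP(Sp(cd))-\PP(Sp(ce))
\end{multline*}
is positive on $(((a,b),c),(d,e))$, zero on $(((a,b),(d,e)),c)$, and negative on $((a,b),(c,(d,e)))$.
\end{prop}

The one with six taxa is the case left open in \cite{adrSplits}. It is settled by the next inequality, proved in Appendix \ref{app:proofs}.

\begin{prop}\label{prop:six}
For all positive edge lengths, the form
\begin{multline*}
\Theta=\PP(Sp(ab))+2\PP(Sp(acd))+2\PP(Sp(ac))\\
-\PP(Sp(ef))-2\PP(Sp(cde))-2\PP(Sp(ce))
\end{multline*}
is positive on $(((a,b),(c,d)),(e,f))$ and negative on $(((e,f),(c,d)),(a,b))$.
\end{prop}

We can now prove the main result. By the \emph{sign} of a number we mean whether it is positive, zero or negative.

\begin{thm}\label{thm:root}
For every binary species tree on $n\ge5$ taxa, and all positive edge lengths, the rooted topology is determined by the signs of linear forms in the split probabilities. Once the unrooted topology is known, $O(n)$ forms suffice to locate the root.
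\end{thm}

\begin{proof}
Lemma \ref{lem:unrooted} gives the quartets of $\psi^-$, and hence $\psi^-$. From it we make a list of forms. For each internal node $v$ and each branch $\cP$ at $v$ with $|\cP|\ge3$, fix a taxon in each of the other two branches. List the two forms of Theorem \ref{thm:clade} if $|\cP|\ge5$, and otherwise one form $\Delta$ with $\cT\subseteq\cP$. If $n=5$, add the form of Proposition \ref{prop:five}. If $n=6$ and $\psi^-$ has three cherries, add the form of Proposition \ref{prop:six} for each pair of cherries.

Suppose $\sigma$ and $\sigma'$ have this unrooted topology, have roots on different edges $e$ and $e'$, and give the same sign to each listed form. Let $v$ be the endpoint of $e$ nearer to $e'$. Let $\cQ$ be the branch at $v$ containing $e$, let $\cP$ be the branch containing $e'$, and let $\cS$ be the third. Define $v',\cQ',\cP',\cS'$ in the same way with $e$ and $e'$ exchanged. Then
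$$\cQ\subseteq\cP',\qquad\cQ'\subseteq\cP.$$

The set $\cX\smallsetminus\cP$ is a clade on $\sigma'$, so the forms listed for $(v,\cP)$ vanish on $\sigma'$, and hence on $\sigma$. It is not a clade on $\sigma$, so Theorem \ref{thm:clade} forces $|\cP|\le4$. By symmetry $|\cP'|\le4$, and therefore $|\cQ|,|\cQ'|\le4$. Proposition \ref{prop:sign} now applies to $\sigma$ at $v$. If $|\cP|\ge3$, it shows that the form listed for $(v,\cP)$ is nonzero, a contradiction. So $|\cP|\le2$, and likewise $|\cP'|\le2$.

If $v\ne v'$, then $\cP'\supseteq\cQ\cup\cS$, which gives $n\le|\cP|+|\cP'|\le4$. Hence $v=v'$, so that $\cP'=\cQ$, $\cQ'=\cP$ and $\cS'=\cS$.

Suppose $|\cS|\ge3$. Up to sign, a form listed for $(v,\cS)$ is $\Delta(\cT;p,q)$ with $\cT\subseteq\cS$, $p\in\cP$ and $q\in\cQ$. By Proposition \ref{prop:sign} it is positive on $\sigma$, while $\Delta(\cT;q,p)=-\Delta(\cT;p,q)$ is positive on $\sigma'$. This is again a contradiction.

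Thus all three branches at $v$ have at most two taxa, and both roots lie on edges incident to $v$. Then $n$ is 5 or 6, and Proposition \ref{prop:five} or \ref{prop:six} gives a listed form with different signs on $\sigma$ and $\sigma'$. This final contradiction proves the theorem.
\end{proof}

The bound $n\ge5$ is best possible, since on four taxa even the full unrooted gene tree distribution does not determine the root \cite{adrUnrooted}.

\begin{cor}
There is a polynomial-time estimator, depending only on the split frequencies in $M$ independent gene trees, with the following property. For every binary species tree on $n\ge5$ taxa with positive edge lengths, it almost surely returns the rooted topology for all sufficiently large $M$.
\end{cor}

\begin{proof}
Each of the $O(n^4)$ forms used above is the expectation of a bounded function of the gene tree, computable in polynomial time by counting edges. Estimate each by its sample mean, and replace estimates of absolute value below $M^{-1/3}$ by zero. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely all signs are eventually correct. Build $\psi^-$ from its quartets. Then return an edge for which the signs agree with what \eqref{eq:sum}, Theorem \ref{thm:clade} and Propositions \ref{prop:sign}, \ref{prop:five} and \ref{prop:six} require of a root on that edge. The true root edge qualifies, and the proof of Theorem \ref{thm:root} shows no other does.
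\end{proof}

\section{Identifiability of edge lengths}\label{sec:lengths}

We recover edge lengths from the leaves upward. The idea is that, once the subtree below $v$ is known, linear combinations of split probabilities reproduce the model $\sigma_v[k]$, in which the number of lineages at $v$ is no longer random.

For a non-root node $v$, let $F_v(y)$ be the probability generating function of the number of lineages at the top of the edge above $v$. It has degree $n_v$, no constant term, and a positive coefficient of $y$. Call $\sigma$ \emph{coprime} if, for each internal node other than the root, with children $v$ and $w$, the polynomials $F_v$ and $F_w$ have no common nonzero complex root.

The condition is automatic at a node with a leaf child, so it holds for rooted caterpillars with any edge lengths. At a node whose children are both 2-clades, it says that the edges above them have different lengths.

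\begin{lemma}\label{lem:generic}
For each $\psi$, the edge lengths for which $(\psi,\lambda)$ is not coprime form a set of measure zero.
\end{lemma}

\begin{proof}
For internal siblings $v,w$, the resultant of $F_v/y$ and $F_w/y$ is a polynomial in the quantities $\exp(-\lambda_e)$. Give length zero to the edge above $v$ and all edges below $v$, keeping the other lengths positive. Then $F_v/y=y^{n_v-1}$, while $F_w/y$ has a nonzero constant term. So the resultant is not identically zero.
\end{proof}

For $\cS\subseteq\desc(v)$, color $\cS$ red and the rest of $\desc(v)$ blue. Define
$$p_\cS(y,z)=\sum_{i,j}p_\cS(i,j)\,y^iz^j,$$
where $p_\cS(i,j)$ is the probability that no red lineage coalesces with a blue one below $v$, and that there are $i$ red and $j$ blue lineages at $v$. Call $\cS$ \emph{proper} if $\emptyset\ne\cS\ne\desc(v)$. In that case $p_\cS$ lies in $V_{n_v}$, where
$$V_m=\operatorname{span}\{y^iz^j: i,j\ge1,\ i+j\le m\}.$$

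\begin{lemma}\label{lem:span}
If $\sigma$ is coprime and $v$ is not the root, then the $p_\cS$ with $\cS$ proper span $V_{n_v}$.
\end{lemma}

\begin{proof}
We use induction from the leaves, where $V_1=0$. Passing up an edge of length $t$ applies the operator $\exp(tL)$ to $p_\cS$, where
$$L(y^iz^j)=\binom i2y^{i-1}z^j+\binom j2y^iz^{j-1}-\binom{i+j}2y^iz^j.$$
Since $L$ preserves each $V_m$, so does $\exp(tL)$, and it is invertible there.

Let the children of $v$ have $l\ge r$ descendants, with generating functions $F$ and $G$. At the top of the edge above the first child, the proper colorings give polynomials spanning $V_l$, by induction. The two constant colorings give $F(y)$ and $F(z)$. The same holds for the second child with $V_r$ and $G$, and the polynomials from the two children multiply at $v$. So the span $V\subseteq V_{l+r}$ in question contains
$$V_lV_r,\quad V_lG(y),\quad V_lG(z),\quad F(y)V_r,\quad F(z)V_r,\quad F(y)G(z).$$

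We first show that $V$ contains every monomial of $V_{l+r}$ other than $yz$. If $r=1$, then $G(y)=y$, and these monomials lie in $yV_l+zV_l$. If $r\ge2$, then $V_lV_r$ supplies those with $i,j\ge2$. Moreover $F/y$ and $G/y$ are coprime, of degrees $l-1$ and $r-1$, so their Sylvester matrix is invertible. Every polynomial in $y$ of degree at most $l+r-3$ can thus be written as
$$A(y)\,G(y)/y+B(y)\,F(y)/y,\qquad\deg A\le l-2,\quad\deg B\le r-2.$$
Multiplying by $y^2z$ shows that $y^iz\in V_lG(y)+F(y)V_r$ for $2\le i\le l+r-1$. The monomials $yz^j$ are obtained symmetrically.

Finally $F(y)G(z)\in V$ has a nonzero coefficient of $yz$, so $yz\in V$ as well.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\sigma$ be coprime, and let $\sigma'$ have the same rooted topology and split probabilities. Suppose they have the same edge lengths below a non-root internal node $v$. Then for $2\le k\le n_v$, the models $\sigma_v[k]$ and $\sigma'_v[k]$ give the same probability to each split that has new leaves on both sides.

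If the hypothesis holds for both children of the root, the two replacements may be made together, for splits that divide both sets of new leaves.
\end{lemma}

\begin{proof}
Fix $\cC\subseteq\cX\smallsetminus\desc(v)$. For $i,j\ge1$, let $g(i,j)$ be the probability in $\sigma_v[i+j]$ of the split with $\cC$ and $i$ specified new leaves on one side. For proper $\cS$,
$$\PP_\sigma(Sp(\cS\cup\cC))=\kappa(\cS)+\sum_{i,j}p_\cS(i,j)\,g(i,j),$$
where $\kappa(\cS)$ is the probability that the split is displayed and some lineage at $v$ carries both colors. In that event the edge giving the split lies inside the subtree formed by this lineage. So $\kappa(\cS)$, like $p_\cS$, depends only on the species tree below $v$. Subtracting the corresponding equation for $\sigma'$ gives
$$\sum_{i,j}p_\cS(i,j)\big(g(i,j)-g'(i,j)\big)=0$$
for all proper $\cS$. By Lemma \ref{lem:span}, $g(i,j)=g'(i,j)$ whenever $i+j\le n_v$.

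This argument uses only the splits with the chosen $\cC$, and nothing about the tree outside the subtree at $v$. It can therefore be repeated at the other child of the root, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:three}
In the setting of Lemma \ref{lem:transfer}, suppose $n_v\ge3$ and the parent $u$ of $v$ is not the root. Then the edge above $v$ has the same length in $\sigma$ and $\sigma'$.
\end{lemma}

\begin{proof}
Choose a taxon $b$ below the sibling of $v$, and a taxon $d\notin\desc(u)$. Label new leaves by $1,2,3$. As functions of the length $t$ of the edge above $v$, define
\begin{align*}
\Phi(t)&=s(1|2bd)-s(1b|2d)&&\text{in }\sigma_v[2],\\
\Psi(t)&=s(12|3bd)-s(1b|23d)&&\text{in }\sigma_v[3].
\end{align*}
Every split in these sums divides the new leaves. By Lemma \ref{lem:transfer}, the values $\Phi_*$ and $\Psi_*$ taken at the actual edge length are the same for $\sigma$ and $\sigma'$.

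We first show that $\Phi(0)>0$. When $t=0$, the lineages of $1,2,b$ are exchangeable at $u$, and all the edges counted lie in the reduced tree there. Using the tripod on these three lineages,
$$3\Phi(0)=\EE\big[(3\bar\ell-\ell(d))-\ell(d)\big]=\EE[3\bar\ell-2\ell(d)].$$
This is positive in both cases of Lemma \ref{lem:first}.

Write $X=e^{-t}$. If the two new leaves of $\sigma_v[2]$ coalesce below $u$, the two edge counts defining $\Phi$ are 1 and 0. Hence
\begin{equation}\label{eq:Phi}
\Phi(t)=1-X+X\Phi(0).
\end{equation}
For $\Psi$, consider the first coalescence in the edge above $v$. If there is none, exchanging the lineages of $2$ and $b$ shows the contribution is zero. Otherwise, it joins a given pair at height $r$ with density $e^{-3r}$. The pair $13$ makes both counts zero. The pair $12$ contributes the first term of $\Phi(t-r)$, and the pair $23$ contributes the second. Thus
$$\Psi(t)=\int_0^te^{-3r}\Phi(t-r)\,dr=\frac{1-X^3}3+\frac{1-X^2}2\big(\Phi(t)-1\big).$$

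So the actual value of $X$, for either tree, solves $f(X)=\Psi_*$, where
$$f(X)=\frac{1-X^3}3+\frac{1-X^2}2(\Phi_*-1).$$
By \eqref{eq:Phi} and $\Phi(0)>0$, both values lie in the interval $X>\max(0,1-\Phi_*)$. There $f'(X)=-X(X+\Phi_*-1)<0$, so they are equal.
\end{proof}

At the root we will use some five-taxon probabilities, all special cases of \cite[Table 2]{adrSplits}. With $W=e^{-w}$, on the tree $((1,2,3)\tc w,4,5)$ the splits $Sp(12)$, $Sp(14)$ and $Sp(45)$ have probabilities
\begin{equation}\label{eq:abg}
\alpha=\tfrac13-\tfrac2{15}W^3,\qquad\beta=\tfrac16W+\tfrac1{30}W^3,\qquad\gamma=1-W+\tfrac15W^3.
\end{equation}
On the tree $((1,2,3,4)\tc w,5)$,
\begin{equation}\label{eq:out}
\PP(Sp(15))=\tfrac16+\tfrac1{30}W^6.
\end{equation}

\begin{thm}\label{thm:lengths}
Let $\sigma$ be a coprime binary species tree on $n\ge5$ taxa. If a binary species tree $\sigma'$ has the same split probabilities, then $\sigma'=\sigma$. In particular, for generic edge lengths, split probabilities determine the rooted topology together with all internal edge lengths.
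\end{thm}

\begin{proof}
By Theorem \ref{thm:root} the rooted topologies agree. Let $u$ be an internal node with children $v,w$, where $n_v\le n_w$, and assume inductively that the edge lengths agree below $v$ and below $w$. We show they also agree on the edges above $v$ and $w$. When these edges are internal, denote the values of $\exp(-\lambda_e)$ on them by $X,Y$ for $\sigma$ and by $X',Y'$ for $\sigma'$.

\smallskip
Suppose first that $u$ is not the root. Lemma \ref{lem:three} handles any child with at least three descendants, so only 2-clades remain. Take $a\in\desc(v)$, $b\in\desc(w)$ and $d\notin\desc(u)$. Let $h(a)$ be the expected number of coalescences below $u$ that involve the lineage of $a$, and similarly for $b$. The distance from $a$ to $d$ on the gene tree is this number of coalescences plus the corresponding distance on the reduced tree at $u$. By exchangeability,
\begin{equation}\label{eq:h}
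s(a|d)-s(b|d)=h(a)-h(b).
\end{equation}
If $n_v=2$ then $h(a)=1-X$, and if $n_w=2$ then $h(b)=1-Y$. If exactly one child is a 2-clade, the value of $h$ on the other side is already the same for both trees, so \eqref{eq:h} determines the remaining length.

Now let $\desc(v)=\{a,a'\}$ and $\desc(w)=\{b,b'\}$. Equation \eqref{eq:h} gives $Y-X=Y'-X'$, and this is nonzero since $\sigma$ is coprime. Let $\rho$ be the probability in $\sigma_u[3]$ that two specified new leaves form one side of a split. Conditioning on which of the two pairs coalesce below $u$, and cancelling the terms with four lineages at $u$, gives
\begin{align*}
\PP(Sp(aa'b))-\PP(Sp(abb'))&=(Y-X)\rho,\\
\PP(Sp(aa'))-\PP(Sp(ab))&=1-X+X(1-Y)\rho.
\end{align*}
The first equation shows that $\rho$ is the same for both trees. Along a line on which $Y-X$ is constant, the right side of the second has derivative $-1+\rho(1-X-Y)$, which is negative for $X,Y>0$. Hence $(X,Y)=(X',Y')$.

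\smallskip
Finally suppose $u$ is the root. If $n_v=1$, then $n_w\ge4$. Lemma \ref{lem:transfer} with $k=4$ and equation \eqref{eq:out} give $Y=Y'$. If $n_v\ge2$, then $n_w\ge3$, and we apply Lemma \ref{lem:transfer} at both children. Consider a split with exactly one new leaf from each child on one side. With two new leaves at each child its probability is $XY/3$. With two at $v$ and three at $w$ it is $X(Y/6+Y^3/30)$, by \eqref{eq:abg}. The ratio of these is $\frac12+\frac1{10}Y^2$, so they determine $Y$ and then $X$.

The last statement of the theorem follows from Lemma \ref{lem:generic}.
\end{proof}

We do not know whether the coprimality hypothesis can be dropped from Theorem \ref{thm:lengths}. It fails, for example, when the two subtrees below a non-root node are identical, including the edges above them, and are not leaves. Theorem \ref{thm:root} still gives the rooted topology of such trees.

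\appendix
\section{Additional proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:six}}

Exchanging $a$ with $e$ and $b$ with $f$ negates $\Theta$, so it suffices to consider $(((a,b),(c,d))\tc w,(e,f))$. As in the proof of Proposition \ref{prop:five} in \cite{adrSplits}, we condition on coalescences in the edges above the 2-clades. Call such a pair \emph{open} if its lineages do not coalesce in the edge above it.

The table gives the conditional probabilities of the six splits when at most two pairs are open. Here $W=e^{-w}$, and $\alpha,\beta,\gamma$ are as in \eqref{eq:abg}. The numbers $\mu$ and $\nu$ are the probabilities of $Sp(12)$ and $Sp(15)$ on $((1,2,3,4)\tc w,5)$. Every five-leaf gene tree has two non-trivial splits, so $6\mu+4\nu=2$.
$$
\renewcommand{\arraystretch}{1.25}
\begin{array}{|c|cccccc|c|}
\hline
\text{open pairs}&ab&acd&ac&ef&cde&ce&\Theta\\
\hline
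\text{none, or }cd&1&0&0&1&0&0&0\\
ab&\frac13&\frac13&0&1&0&0&0\\
ef&1&0&0&1-\frac23W&\frac13W&0&0\\
ab,\ cd&\mu&\nu&\mu&1&0&0&0\\
cd,\ ef&1&0&0&\gamma&\beta&\beta&\frac13(W-W^3)\\
ab,\ ef&\alpha&\alpha&0&\gamma&\beta&0&\frac23(W-W^3)\\
\hline
\end{array}
$$

Suppose now that all three pairs are open. If no coalescence occurs in the edge of length $w$, six exchangeable lineages reach the root, and the conditional value of $\Theta$ is $0$. Otherwise, condition on the height of the first coalescence, and let $W,\alpha,\beta,\gamma$ refer to the length of the edge that remains. Averaging over the six pairs in $\{a,b,c,d\}$ that may have coalesced, the six split probabilities are, in the order of the table,
$$\frac{1+\alpha}6,\quad\frac\alpha2,\quad\frac{1+\alpha}6,\quad\gamma,\quad\frac\beta3,\quad\frac\beta2.$$
The conditional value of $\Theta$ is then
$$\tfrac12+\tfrac32\alpha-\gamma-\tfrac53\beta=\tfrac1{90}(65W-41W^3)>0.$$
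All conditional values are non-negative, and they are positive on an event of positive probability. Thus $\Theta>0$.\qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Consider the species tree
$$\sigma=((\sigma_\cP\tc1,c)\tc t,\sigma_\cQ),$$
where $\sigma_\cP$ is $((a_1,a_2)\tc1,a_3)$ if $p=3$ and $((a_1,a_2)\tc1,(a_3,a_4)\tc1)$ if $p=4$, and $\sigma_\cQ$ is a tree on a set $\cQ$ of $m$ taxa. The set $\cA=\cQ\cup\{c\}$ is not a clade. Let $v$ be the parent of $c$, choose $b\in\cQ$, and write $\Delta=\Delta(a_1a_2a_3;c,b)$. By Lemmas \ref{lem:mixture} and \ref{lem:monotone}, $\Delta$ is a positive multiple of a number in $[\tau_4,\tau_4+1]$.

We first choose parameters for which $\Delta=0$. For the moment give length zero to all edges in and above $\sigma_\cQ$. Let $\pi_j$ be the probability that four lineages become $j$ in time $t$, so that
$$\pi_3=2e^{-3t}-2e^{-6t},\qquad\pi_2=\tfrac95e^{-t}-3e^{-3t}+\tfrac65e^{-6t}.$$
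Let $G_K$ be the expected distance between two leaves of the gene tree of $K$ lineages in a single population. Sampling consistency gives $G_{K+1}\le G_K+1$. Also $G_K\to\infty$, since at most $2^r$ leaves of a binary tree are within distance $r$ of a given one.

In $\sigma_v[4]$, condition on the number $j$ of lineages at the top of the edge above $v$. This does not affect which pairs coalesce. As in the proof of Proposition \ref{prop:sign}, the contribution to $\tau_4$ is zero unless $j\le3$ and the first coalescence in that edge involves $c$. Given $j\le3$, the latter has probability $\frac12$, and the conditional value is then $\EE[\bar\ell-\ell(b)]$ in the reduced tree. For $j=3$ this is at most $\EE\,\bar\ell=\frac12G_{m+3}$. For $j\le2$ it equals $\frac16(4-\EE|\Pi|)$, by Lemma \ref{lem:half}, where $\EE|\Pi|=G_{m+2}$ for $j=2$ and $|\Pi|=2$ for $j=1$. Hence
$$2\tau_4\le\frac{\pi_3}2(G_{m+2}+1)+\frac{\pi_2}6(4-G_{m+2})+\frac{\pi_1}3.$$

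Fix $t$ with $\pi_2>3\pi_3$, and then take $m$ so large that $\tau_4<-1$. By continuity this persists when the edges of length zero are given small positive lengths, and then $\Delta<0$. Now keep all other lengths fixed and let $t\to\infty$. Then $\pi_1\to1$ and $\tau_4\to\frac16$, so $\Delta$ becomes positive. Thus $\Delta=0$ for some finite $t>0$.

It remains to check that all the invariants for $\cA$ vanish at this $t$. Since $\cQ$ is a clade, exchangeability gives $I_\cC(b,b')=0$ for $b,b'\in\cQ$. So it suffices to consider $I_\cC=I_\cC(c,b)$. From the definition, $I_{\cP\smallsetminus\cC}=-I_\cC$.

If $p=3$, then $I_{\{a_i\}}=\Delta/3=0$ for each $i$ by Lemma \ref{lem:mixture}, and the other $I_\cC$ are the negatives of these. If $p=4$, a symmetry of $\sigma$ maps any two-element $\cC$ to $\cP\smallsetminus\cC$, so $I_\cC=0$ for such $\cC$. By symmetry the four $I_{\{a_i\}}$ are equal, and by \eqref{eq:sum} their common value is $\Delta/3=0$. Taking complements handles the three-element sets.\qed

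\end{document}
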